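# Geodesic Lengths in Sparse Networks with Geometry and Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to predict geodesic lengths from edge probabilities when shortest paths are shaped by geometry or bottlenecks. For every network with independent edges, we bound the distribution function of the distance from a set of sources above and below by the recursion of Loomba and Jones, modified to discard small probabilities. The two cutoffs differ by a polylogarithmic factor when edge probabilities are $O(1/n)$ and lengths are $O(\log n)$. We then find the leading-order geodesic length in $k$-dimensional soft random geometric graphs with bounded mean degree, a positive uniformly continuous density, and a rapidly decaying kernel whose range $r$ satisfies $nr^k\gg\log n$ and $r\log n\to\gamma<\infty$. The limit is a minimum-time problem with a constraint on every subpath. It holds for all but countably many values of the degree parameter, and for all values if the density is log-concave. The closed form and the unmodified recursion converge to two relaxations of this problem. For antipodal nodes of the Gaussian model we determine exactly when they are right to leading order. We also find the sharp threshold in $\gamma$ at which separated supercritical regions become connected.

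## I. Introduction

A statistical network model fixes the probability of every edge, and one would like to read off from these probabilities how far apart two nodes will be. Loomba and Jones [1] proposed a recursion and a closed form for this geodesic length distribution (GLD). They derived both at finite lengths, for models with no bottlenecks whose nonzero edge probabilities are all of order $1/n$. Spatial networks with a short connection range fall outside this setting. In these networks the positions of two nodes affect their distance at leading order.

Expected path counts can then mislead in two ways. A region cannot supply more nodes than it contains, and it cannot supply a small fraction of one node. The closed form ignores both restrictions, and the recursion respects only the first. We show that in spatial networks the two together determine the leading-order length.

*Problem setting.* We first allow any matrix of independent edge probabilities. We then consider soft random geometric graphs (RGGs) with non-uniform density, bounded mean degree and range $r\to0$. The parameter $\gamma=\lim r\log n$ compares the small-world length $\log n$ with the geometric length $1/r$.

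*Prior work.* For a fixed bounded irreducible kernel with leading eigenvalue $\tau_1>1$, typical finite distances are asymptotic to $\log n/\log\tau_1$ [2]. Branching processes describe the fluctuations in finite-type models [3]. In RGGs of growing degree, graph distance tracks Euclidean distance [4]. At bounded degree it involves a percolation time constant with no known formula; see [5] for manifolds. Density-dependent metrics arise for power-weighted paths through random points [6]. For soft RGGs, the spread-out percolation threshold is treated in [7], and the alignment of shortest paths with latent geodesics in [8]. We know of no earlier scaling limit for the model considered here.

Several of our ingredients come from the study of fronts and epidemics. The one-particle cutoff is that of Brunet and Derrida [9], and related survival thresholds appear in [10]. Upper bounds without a cutoff are familiar from message passing [11], and we use Sellke's threshold construction [12]. Condition (C2) below is known for Fisher–KPP fronts in slowly varying media [13, 14], and (C3) for branching Brownian motion [15]. The closest precedent for $\gamma=0$ is [16], where a finite population on a line is shown to follow the local front speed.

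*Our contributions.* Theorem 1 brackets the GLD of any independent-edge model between two deterministic recursions. Its lower bound is useful once the source set is large enough. Under the assumptions of Sec. III, Theorem 2 gives the limiting GLD between two individual nodes, and the shape of their geodesics, for every finite $\gamma$. Unless the density is log-concave, it excludes countably many values of the degree parameter. Theorem 3 identifies what the formulas of [1] predict in the same limit, and Corollary 1 shows that both can be wrong by a constant factor. Theorem 4 decides when a spatial bottleneck can be crossed.

*Overview.* Sec. II treats arbitrary ensembles, Sec. III spatial networks, and Sec. IV two families of examples. Sec. V discusses limitations. The proofs are in the appendices.

## II. Arbitrary ensemble average network

*Setup.* On $n$ nodes, the edge from $u$ to $v$ is present independently with probability $p_{uv}<1$. For an undirected network, $\mathbf P=(p_{uv})$ is symmetric and each pair is sampled once. Put
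$$w_{uv}=-\log(1-p_{uv}),\qquad w_*=\max_{u,v}w_{uv}>0 .$$
Loops are allowed, since they do not affect distances. Let $\lambda_{Sj}$ be the length of a shortest path from a nonempty set $S$ to node $j$.

*Recursion with a cutoff.* For $\theta\ge0$, let $F^\theta_0$ be the indicator of $S$. For $l\ge1$ put $F_l^\theta=1$ on $S$, and
$$h_l(v)=\sum_uF^\theta_{l-1}(u)\,w_{uv},\qquad F^\theta_l(v)=\big(1-e^{-h_l(v)}\big)\mathbf 1\{h_l(v)\ge\theta\}\quad(v\notin S).\tag{1}$$
For $\theta=0$ and a single source, this is the approximate analytic form of [1], written for the distribution function, up to the difference between $p_{uv}$ and $w_{uv}$.

**Theorem 1 (Two-sided bound on the GLD).** *The following hold for every $\mathbf P$, $S$, $j$ and $l\ge1$.*

*(a) For every $\theta\ge0$,*
$$\mathbb P(\lambda_{Sj}\le l)\le F^\theta_l(j)+n\theta .$$

*(b) If $0<\varepsilon\le\frac12$ and $\theta\ge4w_*l^2\varepsilon^{-2}\log(nl/\varepsilon)$, then*
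$$\mathbb P(\lambda_{Sj}\le l)\ge F^\theta_l(j)-2\varepsilon .$$

*Interpretation.* Suppose that $p_{uv}=O(1/n)$, $l=O(\log n)$, and $\varepsilon$ is fixed. The cutoffs $\varepsilon/n$ and $O(\log^3n/n)$ then bracket the GLD, whatever bottlenecks or periodicity the model has. For a single source, the cutoff in (b) removes every initial value. One must first let the source grow a neighborhood, as we do in the proof of Theorem 2.

## III. Sparse spatial network

*Setup.* Place nodes $i$ and $j$ at $x,y\in\mathbb R^k$, and the other $n-2$ nodes independently with density $f$. Given the positions $X_v$, join each pair of distinct nodes independently with probability
$$p_{uv}=\frac\beta N\,\kappa\Big(\frac{X_v-X_u}{r}\Big),\qquad N=nr^k .$$
Here $f$, $\kappa$ and $\beta>0$ are fixed. We assume the following throughout Secs. III and IV.

1. *Density:* $f$ is positive and uniformly continuous. It is therefore bounded and vanishes at infinity.
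2. *Kernel:* $\kappa$ is a continuous, even probability density with $\kappa(0)>0$, and $\kappa(z)=O(e^{-c|z|})$ for every $c$.
3. *Range:* As $n\to\infty$, $N/\log n\to\infty$ and $r\log n\to\gamma\in[0,\infty)$.

It follows that $r\to0$ and $r\log N\to\gamma$. The local mean degree is $d(z)=\beta f(z)$, and the supercritical region is $\Omega=\{d>1\}$. Let $\rho(z)$ be the largest solution of $\rho=1-e^{-d(z)\rho}$.

### A. Limiting form of the GLD

Define
$$\Lambda(q)=\log\!\int\!\kappa(z)e^{q\cdot z}\,\mathrm dz,\qquad I(\omega)=\sup_q\{q\cdot\omega-\Lambda(q)\},\qquad \mathcal L(z,\omega)=I(\omega)-\log d(z).$$
A *route* of duration $T$ is an absolutely continuous path $\xi:[0,T]\to\mathbb R^k$ from $x$ to $y$. Its action on $[s,t]$ is $\mathcal A(s,t)=\int_s^t\mathcal L(\xi,\dot\xi)$. It is *admissible* if, for all $0\le s\le t\le T$,
$$\begin{aligned}
&\text{(C1)}\ \ \mathcal A(0,T)\le-\gamma, &\qquad&\text{(C2)}\ \ \mathcal A(s,T)\le0,\\
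&\text{(C3)}\ \ \mathcal A(0,t)\le0, &&\text{(C4)}\ \ \mathcal A(s,t)\le\gamma .
\end{aligned}$$

Heuristically, about $e^{-\mathcal A(s,t)/r}$ paths from a given node follow the piece $\xi|_{[s,t]}$, and each location holds about $e^{\gamma/r}$ nodes. The conditions ask that every piece have at least one copy in expectation, with its ends at $i$ or $j$ where required.

Let $D=D_\gamma(x,y)\in[0,\infty]$ be the infimum of the durations of admissible routes. Call a route *strictly admissible* if it remains admissible with $\mathcal L+\eta$ in place of $\mathcal L$ for some $\eta>0$. Let $D^+\ge D$ be the corresponding infimum.

**Theorem 2 (Limiting GLD and geodesics).** *Let $x,y\in\Omega$.*

*(a) We have $\limsup\mathbb P(\lambda_{ij}<\infty)\le\rho(x)\rho(y)$, and*
$$\mathbb P(r\lambda_{ij}\le t)\longrightarrow\begin{cases}0,&t<D,\\ \rho(x)\rho(y),&t>D^+.\end{cases}$$

*(b) Given $f,\kappa,\gamma,x,y$, we have $D=D^+$ for all but countably many $\beta$. If $f$ is log-concave, then $D=D^+<\infty$ without exception.*

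*(c) Suppose $D=D^+<\infty$, and condition on $\lambda_{ij}<\infty$. Then $r\lambda_{ij}\to D$ in probability. Run each geodesic at one edge per time $r$, and hold paths fixed after they end. The largest uniform distance from a geodesic to the set of optimal routes tends to zero in probability.*

*GLD for a random node pair.* The first bound in (a) also holds outside $\Omega$. For log-concave $f$ and two nodes at random positions, dominated convergence therefore gives
$$\mathbb P(r\lambda\le t)\to\iint\rho(x)\rho(y)\,\mathbf 1\{D_\gamma(x,y)\le t\}\,f(x)f(y)\,\mathrm dx\,\mathrm dy$$
at continuity points of the limit.

*The two extremes.* At $\gamma=0$, admissibility is the local speed limit $I(\dot\xi)\le\log d(\xi)$. For a standard Gaussian kernel,
$$D^+_0(x,y)=\inf_{\xi\subset\Omega}\int\frac{|\mathrm d\xi|}{\sqrt{2\log d(\xi)}} .\tag{2}$$

As $\gamma\to\infty$, we have $D_\gamma=\gamma/\log(\max d)+O(1)$, which corresponds to the small-world length $\log n/\log(\max d)$. The lower bound follows from (C1). For the upper bound, wait a bounded time at each end and spend time $\gamma/\log(\max d)$ at a maximizer of $d$.

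### B. What the recursion and the closed form predict

Let $D^{\rm cf}$ be the infimum of durations under (C1) alone, and $D^{\rm rec}$ the infimum under (C1) and (C2). Thus $D^{\rm cf}\le D^{\rm rec}\le D$.

**Theorem 3 (Three predictions).** *Let $x,y\in\Omega$ and $S=\{i\}$, and fix a level in $(0,\rho(y))$. Let $l^{\rm cf}$, $l^{\rm rec}$ and $l^{\rm cut}$ be the first lengths at which*
$$1-\exp\Big(-\sum_{s=1}^l[\mathbf P^s]_{ij}\Big),\qquad F^0_l(j),\qquad F^{1/n}_l(j)$$
*respectively reach that level. Then*
$$r\,l^{\rm cf}\to D^{\rm cf},\qquad r\,l^{\rm rec}\to D^{\rm rec},\qquad D\le\liminf r\,l^{\rm cut}\le\limsup r\,l^{\rm cut}\le D^+ .$$

The first expression is the approximate closed form of [1]. Whenever $D=D^+$, discarding values below $1/n$ makes the recursion predict the correct leading-order length.

## IV. Key spatial network models

### A. Gaussian random geometric graph

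*Setup.* Let $f$ and $\kappa$ be standard Gaussian densities. This is the Gaussian RGG of [1], with scale matrix $r^2$ times the identity. Suppose $d(0)>1$ and put $R^2=2\log d(0)$. Then
$$\Omega=\{|z|<R\},\qquad\mathcal L(z,\omega)=\tfrac12\big(|\omega|^2+|z|^2-R^2\big),$$
and $D=D^+$ for all $\gamma$.

At $\gamma=0$, Eq. (2) is the travel time at speed $\sqrt{R^2-|z|^2}$. This is the classical brachistochrone problem inside a uniform ball [17]. Geodesics of the network therefore converge to arcs of hypocycloids.

*Antipodal nodes.* For $0\le b<R/\sqrt2$, put
$$t(b)=\operatorname{artanh}\frac b{\sqrt{R^2-b^2}},\qquad\Gamma(b)=R^2t(b)-b\sqrt{R^2-b^2}.$$
Differentiation shows that $\Gamma$ increases strictly from $0$ to $\infty$.

**Corollary 1.** *Let $y=-x$ and $0<a=|x|<R$, and put $b=\Gamma^{-1}(\gamma)$. Then $D^{\rm cf}=2t_0$, where $t_0>0$ solves $R^2t_0-a^2\coth t_0=\gamma$.*

*(a) If $a\le b$, then $D^{\rm cf}=D^{\rm rec}=D$.*

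*(b) If $a>b$, then*
$$D=2\Big[\arcsin\frac aR-\arcsin\frac bR+t(b)\Big],\qquad D^{\rm cf}\le D^{\rm rec}\le\frac{D^{\rm cf}+D}2<D .$$

For $\gamma=0$ and $a\uparrow R$, we get $D\to\pi$, while $D^{\rm cf}\to2.399\ldots$ and $\limsup D^{\rm rec}<2.78$. If $d(x)\le\sqrt{d(0)}$, case (b) holds for every finite $\gamma$.

### B. Networks with spatial bottlenecks

*Setup.* Suppose that $\Omega$ has finitely many components, called islands, whose closures are disjoint and have union $\{d\ge1\}$. This holds if $d$ is $C^1$ and $1$ is a regular value.

The *barrier* between two islands is the infimum of the action over paths of any duration that join their closures and avoid $\Omega$. For a standard Gaussian kernel, optimizing the speed gives the Agmon-type distance $\inf\int\sqrt{2\log(1/d)}\,|\mathrm d\xi|$.

For $x$ and $y$ on different islands, let $\gamma_c$ be the minimum, over chains of islands joining them, of the largest barrier in the chain.

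**Theorem 4 (Bottleneck threshold).** *In this setting,*
$$\mathbb P(\lambda_{ij}<\infty)\longrightarrow\begin{cases}0,&\gamma<\gamma_c,\\ \rho(x)\rho(y),&\gamma>\gamma_c.\end{cases}$$

Supercritical regions can thus remain disconnected even when every edge has positive probability.

## V. Discussion

The closed form tests whether the whole path exists in expectation, which is (C1). The recursion also keeps probabilities below one, which adds (C2). The cutoff adds (C3) and (C4). For the spatial networks of Sec. III with $D=D^+$, nothing else affects the length at leading order.

*Scope of applications.* The derivation in [1] concerns a fixed kernel and finite lengths, so Corollary 1 does not contradict it. The corollary shows how far those formulas can be extrapolated. The regime is a practical one: in the Gaussian example of [1], $r\log n$ is about $1.2$ and $2.2$ along the two axes of the kernel.

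*Limitations.* Theorem 1 leaves a gap between its cutoffs, and we do not claim that the two recursions agree for every matrix. The spatial results concern undirected networks with light-tailed kernels, and they do not describe fluctuations. We do not determine the limit when $D<D^+$, or connectivity at $\gamma=\gamma_c$.

## Appendix A: Technical lemmas for the cutoff recursion

*Notation.* Following [12], give the nodes independent mean-one exponential thresholds $E_v$. Set $B_0=S$ and
$$H_l(v)=\sum_{u\in B_{l-1}}w_{uv},\qquad B_l=S\cup\{v:E_v\le H_l(v)\}.\tag{A1}$$
By memorylessness, given $B_0,\dots,B_l$, the remaining nodes enter $B_{l+1}$ independently. Node $v$ does so with probability $1-\prod_{u\in B_l\setminus B_{l-1}}(1-p_{uv})$, where $B_{-1}=\emptyset$. This is the transition law of breadth-first search, directed or undirected. Hence $(B_l)$ has the law of the balls around $S$.

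**Lemma 1 (Lower profiles).** *Let $0<\delta<1$ and $\theta>0$. Let $g_1,\dots,g_L$ be deterministic nonnegative vectors, with every nonzero entry of $g_2,\dots,g_L$ at least $\theta$. Suppose*
$$g_{l+1}(v)\le(1-\delta)\Big[\sum_{u\in S}w_{uv}+\sum_{u\notin S}w_{uv}\big(1-e^{-g_l(u)}\big)\Big].$$
*Outside an event of probability at most $nLe^{-\delta^2\theta/(2w_*)}$, the following holds for every $s\ge0$: if $H_{s+1}\ge g_1$, then $H_{s+l}\ge g_l$ for all $l\le L$.*

*Proof.* Let $C_l=S\cup\{u:E_u\le g_l(u)\}$. The sum $\sum_{u\in C_l}w_{uv}$ has independent terms in $[0,w_*]$, and its mean $\mu$ is the bracket above. By Chernoff's bound it falls below $(1-\delta)\mu$ with probability at most $e^{-\delta^2\mu/(2w_*)}$. If $g_{l+1}(v)>0$, then $\mu\ge\theta$.

Outside an event of the stated probability, the sum is therefore at least $g_{l+1}(v)$ for all $v$ and $l<L$. In that case $H_{s+l}\ge g_l$ implies $B_{s+l}\supset C_l$, and hence $H_{s+l+1}\ge g_{l+1}$. ∎

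*Proof of Theorem 1(b).* Take $\delta=\varepsilon/l$ and $g_s=(1-\delta)^{s-1}h_s\mathbf 1\{h_s\ge\theta\}$ for $s\le l$. Concavity gives $1-e^{-g_s(u)}\ge(1-\delta)^{s-1}F^\theta_s(u)$ off $S$. So Lemma 1 applies with $\theta/2$ in place of $\theta$, and its exceptional probability is at most $\varepsilon$. Since $H_1=h_1\ge g_1$, for $j\notin S$ we obtain
$$\mathbb P(j\in B_l)\ge\mathbb P(E_j\le g_l(j))-\varepsilon\ge(1-\varepsilon)F^\theta_l(j)-\varepsilon.\qquad∎$$

*Proof of Theorem 1(a).* Define $B'_s,H'_s$ as in (A1), but allow $v\notin S$ to belong to $B'_s$ only if $h_s(v)\ge\theta$. All of $h_s$, $B'_s$ and $H'_s$ are nondecreasing in $s$.

We claim that $\mathbb P(v\in B'_s)\le F^\theta_s(v)$. Assume this at time $s-1$, so that $\mathbb EH'_s(v)\le h_s(v)$. Only $v\notin S$ with $h_s(v)\ge\theta$ need be considered. Let $H^{(v)}\le H'$ be the same process with $E_v=\infty$. It is independent of $E_v$ and agrees with $H'$ until $v$ enters. Thus $v\in B'_s$ implies $E_v\le H^{(v)}_s(v)$, and Jensen's inequality gives
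$$\mathbb P(v\in B'_s)\le1-e^{-\mathbb EH'_s(v)}\le F^\theta_s(v).$$

For $v\notin S$, let $s_v$ be the last time up to $l$ with $h_{s_v}(v)<\theta$, if there is one. Node $v$ cannot enter by then, so $H'_{s_v}(v)$ is independent of $E_v$. Hence
$$\mathbb P\big(E_v\le H'_{s_v}(v)\big)\le h_{s_v}(v)<\theta .$$
If none of these events occurs, induction gives $B_s=B'_s$ for all $s\le l$. A union bound completes the proof. ∎

## Appendix B: Lower bounds on spatial lengths

*Notation.* Write $Z_v=X_v/r$ for microscopic positions. Uniformly, $w_{uv}=(1+o(1))p_{uv}=O(1/N)$.

### 1. Node counts

**Lemma 2.** *There are events of probability $1-o(1)$, depending only on the positions, on which the following holds. For any uniformly equicontinuous family of functions $\psi$ with a common bound $|\psi(z)|\le Ce^{-|z|}$,*
$$\frac\beta N\sum_u\psi(Z_u-\zeta)=d(r\zeta)\int\psi+o(1),$$
*uniformly in $\psi$ and $\zeta\in\mathbb R^k$.*

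*Proof.* Tile microscopic space by cubes of side $1/m$. The cube at $\zeta$ has expected count $Nm^{-k}f(r\zeta)+o(N)$, uniformly in $\zeta$.

At most $n^2$ cubes have sampling probability at least $n^{-2}$. By Bernstein's inequality, each deviates from its mean by $\varepsilon N$ with probability at most $2e^{-cN}=o(n^{-2})$. The probability that some other cube holds three random nodes is at most $n^3n^{-4}$.

Hence, with probability $1-o(1)$, all counts equal $Nm^{-k}f(r\zeta)+o(N)$. A diagonal choice of events covers every fixed $m$. Now approximate $\psi$ by step functions on a large ball. The exponential bound controls the rest. ∎

From now on we fix any sequence of positions in these events.

By Lemma 2, edges from nodes near $x$ or $y$ have tight microscopic lengths, and these nodes have expected degrees tending to $d(x)$ or $d(y)$. Individual edge probabilities tend to zero. So for fixed $s$, the depth-$s$ neighborhoods of $i$ and $j$ are disjoint with high probability, and they converge to independent Poisson Galton–Watson trees. A connection then requires both trees to reach depth $s$. Letting $s\to\infty$ gives, for all $x,y$,
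$$\limsup\mathbb P(\lambda_{ij}<\infty)\le\rho(x)\rho(y).\tag{B1}$$

### 2. Weighted walks

A *schedule* consists of a rational $\delta\in(0,1]$ and a step function $q:[0,\infty)\to\mathbb Q^k$ with finitely many jumps, at rational times. There are countably many schedules. For a walk $(v_s)$ indexed by consecutive integers, put
$$Y(l,l')=\sum_{s=l+1}^{l'}\Big[q(rs)\cdot(Z_{v_s}-Z_{v_{s-1}})-\Lambda(q(rs))-\log\big(d(X_{v_s})+\delta\big)\Big].$$

**Lemma 3.** *Fix a schedule. For large $n$ and all $l<l'$, the sum of $e^{Y(l,l')}\prod_sw_{v_{s-1}v_s}$ over walks $(v_l,\dots,v_{l'})$ is at most $n$. It is at most $1$ if the last node is prescribed, at most $C$ if the first is prescribed, and at most $C/N$ if both are. The constant $C$ may depend on the schedule.*

*Proof.* By Lemma 2, for each value of $q$,
$$\sum_uw_{uv}\,e^{q\cdot(Z_v-Z_u)-\Lambda(q)}\le d(X_v)+\delta .$$
Summing backward gives the bounds $1$ and $n$.

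The same sum taken over $v$ is at most $d(X_u)+\delta$. Summing forward leaves only the bounded ratio of $d+\delta$ at the two ends, which gives $C$.

If both ends are prescribed, bound the first factor by $C/N$, using that $\kappa(z)e^{q\cdot z}$ is bounded. Then sum the other factors backward. ∎

**Lemma 4 (Compactness).** *Take a sequence of walks, indexed by times in $[0,O(1/r)]$, whose starting positions $X_v$ are bounded. Suppose that for every schedule, $\limsup\max_{l\le l'}rY(l,l')\le C_0$, where $C_0$ does not depend on the schedule. Then the interpolated paths $rs\mapsto X_{v_s}$ have a uniformly convergent subsequence. Its limit $\xi$ is absolutely continuous, and whenever $rl\to s$ and $rl'\to t$,*
$$\mathcal A(s,t)=\sup_{\text{schedules}}\lim rY(l,l').$$

*Proof.* Take $\delta=1$, and let $q$ be $\pm M$ times a coordinate vector. This gives
$$\|X_{v_{l'}}-X_{v_l}\|_\infty\le\frac{C_0+o(1)+C_M\,r(l'-l)}M .$$
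Since $M$ is arbitrary, the paths are asymptotically equicontinuous, and the Arzelà–Ascoli theorem applies. Along the subsequence,
$$rY(l,l')\to\int_s^tq\cdot\mathrm d\xi-\int_s^t\Lambda(q)-\int_s^t\log(d(\xi)+\delta).$$

Because $\Lambda$ is finite everywhere, the supremum over partitions of $\sum\Delta t\,I(\Delta\xi/\Delta t)$ equals $\int I(\dot\xi)$ for absolutely continuous $\xi$, and is infinite otherwise [18, Lemma 5.1.6]. Rational data suffice by continuity. Optimizing over $q$ and letting $\delta\downarrow0$ proves the claim. ∎

### 3. Lower bound in Theorem 2

A self-avoiding path is present with probability at most $\prod w_{v_{s-1}v_s}$. Apply Lemma 3, Markov's inequality, and a union bound over the $O(r^{-2})$ pairs $l<l'\le t/r$. With probability $1-O(r^{-2}e^{-1/\sqrt r})$, every self-avoiding path in the network, placed at any such times, satisfies
$$Y(l,l')\le\frac1{\sqrt r}+\begin{cases}\log n&\text{always},\\0&\text{if it starts at }i\text{ or ends at }j,\\-\log N&\text{if it does both}.\end{cases}\tag{B2}$$
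A diagonal argument gives events of probability $1-o(1)$ on which, for each schedule, (B2) holds for all large $n$.

On these events, take any sequence of self-avoiding paths from $i$ to $j$ of length at most $t/r$. Multiply (B2) by $r$ and apply Lemma 4. A subsequence converges uniformly to a route satisfying (C1)–(C4), whose duration is the limit of the rescaled lengths. This is impossible if $t<D$. ∎

### 4. Lower bounds in Theorem 3

Let $U_s(v)$ denote $[\mathbf P^s]_{iv}$, $F^0_s(v)$ or $F^{1/n}_s(v)$. Suppose that along a subsequence the chosen level is reached by time $t/r$. Then $U_L(j)\ge r^2$ for some $L\le t/r$. In each case
$$U_s(v)\le\sum_uU_{s-1}(u)w_{uv},$$
except at $v=i$ for the two recursions.

Sample a walk backward from $v_L=j$. Given $v_s=v$, choose $v_{s-1}=u$ with probability proportional to $U_{s-1}(u)w_{uv}$. For the recursions, stop on reaching $i$. For matrix powers, continue to time $0$. In both cases the walk starts at $i$, where $U=1$, and $U$ is positive along it.

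Given $v_{l'}$, a specified segment $(v_l,\dots,v_{l'})$ has probability at most
$$\frac{U_l(v_l)}{U_{l'}(v_{l'})}\prod_sw_{v_{s-1}v_s}.$$
By Lemma 3, Markov's inequality and the same diagonal argument, there are realizations such that, for each schedule, all large $n$ and all $l<l'$,
$$Y(l,l')\le\frac1{\sqrt r}+\log\frac{U_l(v_l)}{U_{l'}(v_{l'})}-\mathbf 1\{v_l=i\}\log N .\tag{B3}$$

Using (B3) with $q=0$, $\delta=1$ and $l'=L$ gives $\log U_l(v_l)\ge-O(1/r)$. Bounded expected degrees give $\log U_l(v_l)\le O(1/r)$. So Lemma 4 applies and produces a route of duration at most $t$.

Applied to the whole walk, (B3) gives (C1). For the recursions $U\le1$, which gives (C2). With the cutoff, also $U\ge1/(2n)$ along the walk. This gives (C4), and it gives (C3) because $r\log(n/N)\to0$. ∎

## Appendix C: Upper bounds on spatial lengths

*Notation.* For $0<\delta<1$ and $\theta\ge0$, define a monotone map $\mathcal G$ on nonnegative vectors. Compute
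$$(1-\delta)\sum_{u\ne i,j}p_{uv}\big(1-e^{-g(u)}\big),$$
and let $\mathcal Gg(v)$ be this value if it is at least $\theta$, and zero otherwise. Also put $\mathcal G_{\rm lin}g(v)=\sum_{u\ne i,j}p_{uv}g(u)$. Then
$$\mathcal Gg\ge(1-\delta)^2\,\mathcal G_{\rm lin}g-\theta\qquad\text{whenever }0\le g\le\delta.\tag{C5}$$

Choose $s_0>0$ with $\kappa\ge\kappa(0)/2$ on the ball of radius $2s_0$. Fix a continuous function $0\le\varphi\le1$ with $\varphi(0)=1$, supported in the ball of radius $s_0$. The *bump* of amplitude $\alpha$ and center $\zeta$ is the vector
$$b_{\alpha,\zeta}(v)=\alpha\,\varphi(Z_v-\zeta).$$

### 1. Moving a bump

**Lemma 5.** *Fix $\eta>0$, a compact subset of $\mathbb R^k$, and finitely many velocities $\omega$ with $I(\omega)<\infty$. Let $(1-\delta)^2\ge e^{-\eta/2}$. There are constants $m$ and $K$, independent of $\theta$, such that for large $n$*
$$\mathcal G^mb_{\alpha,\zeta}\ge b_{\alpha',\zeta'},\qquad\alpha'=\alpha\,e^{-m[\mathcal L(r\zeta,\omega)+\eta]},$$
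*whenever $r\zeta$ lies in the compact set, $|\zeta'-\zeta-m\omega|\le1$, and $K\theta\le\alpha\le1/K$. For $\mathcal G_{\rm lin}$ this holds for every $\alpha>0$.*

*Proof.* The law $\kappa$ gives hyperplanes no mass. So $I(\omega)<\infty$ forces $\omega$ into the interior of the convex hull of its support. The supremum defining $I(\omega)$ is then attained at some $q$ with $\nabla\Lambda(q)=\omega$.

The tilted density $\kappa(z)e^{q\cdot z-\Lambda(q)}$ is bounded, with mean $\omega$ and finite nonsingular covariance. By the local limit theorem for densities, its $m$-fold convolution is of order $m^{-k/2}$ at bounded distance from $m\omega$. Put $\varphi_s=\kappa^{*s}*\varphi$. Undoing the tilt, we can fix $m$ so that
$$\varphi_m(z)\ge2e^{-m[I(\omega)+\eta/2]}\qquad\text{for }|z-m\omega|\le s_0+1 .$$

By Lemma 2, $\mathcal G_{\rm lin}$ maps the vector $\varphi_s(Z_v-\zeta)$ to $d(r\zeta)\varphi_{s+1}(Z_v-\zeta)+o(1)$, uniformly. Here $d(X_v)$ has been replaced by $d(r\zeta)$, which is allowed because $\varphi_{s+1}$ vanishes at infinity. Induction on $s\le m$ now gives
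$$\mathcal G^sb_{\alpha,\zeta}(v)\ge\alpha\Big[(1-\delta)^{2s}d(r\zeta)^s\varphi_s(Z_v-\zeta)-o(1)-C_m/K\Big].$$
At each step we apply (C5) to the positive part of the right side, which is at most $\delta$ if $K$ is large.

For $s=m$, the main term is at least $2\alpha'$ on the support of $b_{\alpha',\zeta'}$. The ratio $\alpha'/\alpha$ is bounded below, so the errors are absorbed for large $K$ and $n$. The linear case is the same without (C5). ∎

We call one application of Lemma 5 a *block*.

**Lemma 6 (Transport).** *Let a strictly admissible route have duration $T$, and fix $\varepsilon>0$. There are $\delta$ and $K$ with the following property. Suppose that $\theta\to0$, $K\theta\le\alpha\le1/K$, $r\zeta\to x$, and that $r\log(1/\theta)$ and $r\log(1/\alpha)$ both tend to $\gamma$. Then*
$$\mathcal G^Lb_{\alpha,\zeta}(j)\ge d(y)\rho(y)-\varepsilon\qquad\text{for some }L=(T+o(1))/r .$$
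*The same holds with $\theta=0$ if the route strictly satisfies only (C1) and (C2). It holds for $\mathcal G_{\rm lin}$ if the route strictly satisfies only (C1).*

*Proof.* Choose $\eta>0$ so that the relevant conditions hold for $\mathcal L+3\eta$, and so that $2\eta<\log d(y)$. Divide $[0,T]$ into $M$ equal pieces. On each piece, let $\omega$ be the average velocity and $c$ the average of $\mathcal L+3\eta$. The primitive of the step function $c$ is the linear interpolation of the primitive of $\mathcal L+3\eta$. Hence $\int c$ satisfies the same conditions.

Take $M$ large. Jensen's inequality and the continuity of $\log d$ then give $\mathcal L(z,\omega)+\eta\le c-\eta$ for $z$ near the corresponding chord. Take $\delta$ small, and take $m,K$ from Lemma 5 for these velocities and $\omega=0$.

*Following the route.* Run $\lfloor T/(Mmr)\rfloor$ blocks along each chord. In each block replace the amplitude $\alpha$ by $\min\{1/K,\alpha e^{-m(c-\eta)}\}$. Rounding rescales time by a common factor $\tau\le1$, with $\tau\to1$. At route time $t$, the amplitude is at least the smaller of
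$$\alpha\exp\Big(-\frac\tau r\int_0^t(c-\eta)\Big)\qquad\text{and}\qquad\frac1K\exp\Big(-\frac\tau r\sup_{s\le t}\int_s^t(c-\eta)\Big).\tag{C6}$$

We check that it never falls below $K\theta$. By (C3), the first expression is at least $\alpha$. By (C4), $\max_{s\le t}\int_s^t(c-\eta)$ is zero if $\gamma=0$, and is strictly less than $\gamma$ if $\gamma>0$. So the second expression exceeds $K\theta$ for large $n$. No check is needed when $\theta=0$.

At $t=T$, conditions (C1) and (C2) make both expressions at least $e^{-o(1/r)}$. For $\mathcal G_{\rm lin}$ we omit the cap $1/K$, so only the first expression occurs.

*Arriving at $y$.* The center is now within $o(1/r)$ of $y/r$. Each block with $\omega=0$ multiplies the amplitude by at least $e^{m\eta}$, up to the cap, and can move the center by one unit. After $o(1/r)$ further blocks we have a bump of amplitude $1/K$ at $y/r$. In the linear case we can continue to any fixed amplitude, which finishes that case.

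The center can be steered to any node within a fixed microscopic distance of $y/r$, using the same bounded number of blocks for each. After that many blocks the vector is at least $1/K$ on the whole ball.

By Lemma 2, there is a constant $R_0$ such that a constant lower bound $\alpha$ on a fixed ball gives the lower bound $(1-\delta)^2d(y)(1-e^{-\alpha})$, one step later, on the ball whose radius is smaller by $R_0$. Iterates of this scalar map converge to its positive fixed point, which tends to $d(y)\rho(y)$ as $\delta\to0$. Boundedly many steps from a large enough ball complete the proof. ∎

### 2. Upper bound in Theorem 2

Let $t>D^+$, and choose a strictly admissible route of duration $T<t$. Fix $\varepsilon>0$, and take $\delta,K$ from Lemma 6. Use (A1) with $S=\{i\}$, after setting all weights $w_{jv}$ to zero. This can only lower $H$, and it makes $H$ independent of $E_j$.

Put $\theta=K_1\log n/N$. Then $\theta\to0$ and $r\log(1/\theta)\to\gamma$. Since $w_*=O(1/N)$ and $1/r\le n$, we can fix $K_1$ so that the exceptional probability in Lemma 1 is $o(1/n)$ for $L\le t/r$.

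Tile microscopic space by cubes of diameter $s_0$, and consider those within $O(\log\log n)$ of $x/r$. For each center $\zeta$, the vectors $\mathcal G^{l-1}b_{K\theta,\zeta}$ satisfy the hypotheses of Lemma 1. With high probability its conclusion holds for all these centers.

If $B_s\setminus\{j\}$ has $K_2\log n$ nodes in one of these cubes, with $K_2$ large, then $H_{s+1}\ge b_{K\theta,\zeta}$. If also $s=O(\log\log n)=o(1/r)$, Lemmas 1 and 6 give
$$H_{\lfloor t/r\rfloor}(j)\ge d(y)\rho(y)-\varepsilon.\tag{C7}$$

*Growing the source.* Explore from $i$ in the network with $j$ deleted, one node at a time in breadth-first order. Use only edges whose microscopic length is at most a large constant. Stop when some cube contains $K_2\log n$ discovered nodes, or after $K_3\log\log n$ generations.

Before stopping, only $O(\log n)=o(N)$ nodes within reach of the current node have been discovered. By Lemma 2, its number of new neighbors is a sum of independent Bernoulli variables with means $O(1/N)$ and total mean at least $d(x)-\varepsilon$. For large $n$, this number stochastically dominates $\min\{\mathrm{Poisson}(d(x)-2\varepsilon),\lceil1/\varepsilon\rceil\}$.

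The Galton–Watson process with that offspring law survives with probability tending to $\rho(x)$ as $\varepsilon\to0$, and it grows exponentially on survival. For large $K_3$, it then has more than $\log^2n$ members in generation $K_3\log\log n$, with probability tending to one. The exploration occupies only $O((\log\log n)^k)$ cubes, so it must have stopped by filling one.

Thus the lower limit of the probability of (C7) is at least this survival probability. Since $E_j$ is independent of $H$, letting $\varepsilon\to0$ gives
$$\liminf\mathbb P(r\lambda_{ij}\le t)\ge\rho(x)\big(1-e^{-d(y)\rho(y)}\big)=\rho(x)\rho(y).$$
Together with (B1) and Appendix B 3, this proves (a).

For (c), part (a) gives the convergence of $r\lambda_{ij}$. By Appendix B 3, on events of probability $1-o(1)$, every sequence of geodesics with $r\lambda_{ij}\to D$ has a subsequence converging to an optimal route. So no such sequence stays a fixed distance from all optimal routes. ∎

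### 3. Upper bounds in Theorem 3

A route satisfying (C1), or (C1) and (C2), can be made to satisfy the same conditions for $\mathcal L+\eta$ by adding a wait of duration $O(\eta)$ at $y$. Strictness therefore does not change $D^{\rm cf}$ or $D^{\rm rec}$.

For $\theta\in\{0,1/n\}$, the vectors $g_l=h_l\mathbf 1\{h_l\ge\theta\}$ satisfy $g_{l+1}\ge\mathcal Gg_l$. The vectors $g_l(v)=[\mathbf P^l]_{iv}$ satisfy $g_{l+1}\ge\mathcal G_{\rm lin}g_l$.

Away from node $i$, whose entry the maps ignore, $g_1$ dominates a bump at $x/r$ with amplitude of order $1/N$. Since $N=o(n)$, this amplitude eventually exceeds $K\theta$. Lemma 6 gives all three upper bounds. ∎

## Appendix D: Properties of the minimum-time problem

### 1. Proof of Theorem 2(b)

Replacing $\mathcal L$ by $\mathcal L+\eta$ is the same as replacing $\beta$ by $\beta e^{-\eta}$. So $D^+$ is the left limit of the nonincreasing function $\beta\mapsto D$, and the two differ at only countably many points.

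Now let $f$ be log-concave. Then $\Omega$ is convex, and a sufficiently slow straight route, with a wait at $y$, is admissible. Hence $D<\infty$.

The function $\mathcal L$ is jointly convex. For any admissible $\xi$, the path $\xi_\varepsilon=(1-\varepsilon)\xi+\varepsilon x$ therefore satisfies
$$\mathcal L(\xi_\varepsilon,\dot\xi_\varepsilon)+\eta\le(1-\varepsilon)\mathcal L(\xi,\dot\xi),\qquad\eta=\varepsilon\log d(x).$$
It ends within $O(\varepsilon)$ of $y$. Append a slow segment to $y$ and a wait there, on which $\mathcal L+\eta$ is negative and has integral at most $-\varepsilon\gamma$. This takes time $O(\varepsilon)$ and gives a strictly admissible route. ∎

### 2. Proof of Corollary 1

Projection onto the line through $x$ and $y$ does not increase $\mathcal L$, so we work with routes from $-a$ to $a$ on that line.

*The free route.* By strict convexity, the unique route of least action with duration $2t$ is $\xi(s)=a\sinh(s-t)/\sinh t$. Its action is $a^2\coth t-R^2t$, which decreases in $t$. This gives $D^{\rm cf}=2t_0$.

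Along this route with $t=t_0$, $\mathcal L$ decreases up to the midpoint and then increases. At both ends it equals $\frac12(a^2\coth^2t_0+a^2-R^2)$. If $a\le b$, then $\Gamma(a)\le\gamma$, so $t_0\ge t(a)$ and this end value is at most zero. The route is then admissible, which proves (a).

*The constrained route.* Let $a>b$. We may restrict to nondecreasing routes. Indeed, before the first zero of $\xi$, replace it by its running maximum. After its last zero, replace it by its future minimum, and between these times replace it by zero. Neither $|\xi|$ nor $|\dot\xi|$ increases.

For $|z|\le a$, put
$$Q(z)=R^2-\max(|z|,b)^2,\qquad q(z)=\sqrt{2Q(z)-R^2+z^2}.$$
Then $\mathcal L(z,\omega)\ge q(z)\omega-Q(z)$, with equality at $\omega=q(z)$. Dividing by $Q$ and integrating gives
$$T\ge\int_{-a}^a\frac{q}{Q}\,\mathrm dz-\int_0^T\frac{\mathcal L}{Q(\xi)}\,\mathrm dt .$$

The function $1/Q(z)$ is $1/Q(b)$ plus a positive mixture of indicators $\mathbf 1\{|z|>c\}$. For a monotone route, $\{|\xi|>c\}$ is the union of an initial and a final time interval. Conditions (C1)–(C3) therefore give
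$$T\ge\int_{-a}^a\frac qQ\,\mathrm dz+\frac\gamma{Q(b)} .$$

The route $\dot\xi=q(\xi)$ has $\mathcal L=0$ for $|\xi|\ge b$, and $\mathcal L=\xi^2-b^2$ inside. It spends time $2t(b)$ inside and has total action $-\Gamma(b)=-\gamma$. It is admissible and attains the bound, and its duration is the stated value of $D$.

*Comparison.* On its outer parts this route satisfies $\ddot\xi=-\xi$, so it is not the free minimizer for its duration. That minimizer has action below $-\gamma$, and hence $D^{\rm cf}<D$.

Finally, join the first half of the free route to the second half of the constrained route. Each half has action $-\gamma/2$. On the first half, $s\mapsto\mathcal A(s,t_0)$ is convex with nonpositive end values. On the second half, $\mathcal L\le0$. So (C1) and (C2) hold, and $D^{\rm rec}\le(D^{\rm cf}+D)/2$. ∎

### 3. Proof of Theorem 4

*Above the threshold.* Choose a chain of islands with crossings of action less than $\gamma$. On these crossings $\mathcal L\ge0$. Extend each by short segments into its two islands. For small $\eta>0$, each extended crossing still has $\int(\mathcal L+\eta)_+<\gamma$.

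Inside each island, including the first and last, move slowly and wait. We can arrange that $\mathcal L+\eta<0$ throughout the stay, with integral at most $-2\gamma$. Every crossing is preceded and followed by such a stay, so (C1)–(C4) hold for $\mathcal L+\eta$. Thus $D^+<\infty$, and Theorem 2(a) applies.

*Below the threshold.* Split the islands into those reachable from the island of $x$ through barriers at most $\gamma$, and the rest. The second group contains the island of $y$. Every barrier between the groups is at least $\gamma+c$, for some $c>0$.

Let $V_1,V_2$ be the open $\varepsilon$-neighborhoods of the two groups, with $\varepsilon$ small enough that their closures are disjoint. Outside them, $d\le1-2c'$ for some $c'>0$. By Lemma 2, the expected number of self-avoiding paths of length $l$ that stay outside is at most $n(1-c')^l$. With high probability, all such paths have length $O(\log n)=O(1/r)$.

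A path from $i$ to $j$ contains a subpath from $V_1$ to $V_2$ whose interior nodes lie outside both. Suppose such subpaths occur for infinitely many $n$ on the events where the length bound and (B2) hold. Lemma 4 then gives a path from $\partial V_1$ to $\partial V_2$ that avoids $\Omega$ and has action at most $\gamma$.

Extend its ends by straight segments to the nearest points of the island closures. These segments avoid $\Omega$ and, at a fixed small speed, add action $O(\varepsilon)$. For small $\varepsilon$ this contradicts the lower bound $\gamma+c$ on the barriers. Hence $\mathbb P(\lambda_{ij}<\infty)\to0$. ∎
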